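\documentclass{article}

\usepackage{fullpage}
\usepackage{charter}
\usepackage[american]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\Pwc}{\Phi_{\mathrm{wc}}}

\title{Speedup Factors of Global Fixed-Job Priority Schedulers\\ on Unrelated Multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Work-conserving Fixed-Job Priority (FJP) schedulers are known to be predictable on unrelated multiprocessors. We study the speedup that FJP schedulers need in order to meet the deadlines of every feasible job set, assuming that all execution rates are positive and that the $m$ highest-priority active jobs execute. In the worst case over $m$-processor platforms this factor is exactly $m$, even if the priorities and the placement of jobs on processors are chosen off-line. Executing one job at a time gives the same guarantee. On each individual platform, the factor with off-line priorities and placement lies between $h$ and $(\sqrt h+2)^2$, where $h$ is the sum of the column maxima of the row-normalized rate matrix. The upper bound is achieved by a predictable scheduler. The usual fastest-processor-first placement can need speedup $(m-1)/\ln m$ even when $h<2$.
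\end{abstract}

\sloppy

\section{Introduction}\label{sec:intro}

A hard real-time workload consists of jobs, each of which must receive a given amount of work between its release time and its deadline. On a platform of $m$ \emph{unrelated} processors, the rate at which a job progresses depends on both the job and the processor. \emph{Uniform} platforms, where it depends on the processor alone, and \emph{identical} platforms are special cases. We assume that
\begin{itemize}
\item time is continuous, and preemptions and migrations are free;
\item jobs are independent, and a job never uses two processors at once;
\item every job has a positive rate on every processor.
\end{itemize}

A global \emph{Fixed-Job Priority} (FJP) scheduler ranks the jobs once and always executes the $m$ highest-ranked active jobs. Rate Monotonic (RM) and Earliest Deadline First (EDF)~\cite{LL} are examples. On unrelated processors the scheduler must also \emph{place} the selected jobs. The standard rule, called \emph{work-conserving}, lets each job in priority order take its fastest remaining processor.

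Cucu-Grosjean and Goossens~\cite{CG} proved that work-conserving FJP schedulers are \emph{predictable} on unrelated platforms: reducing execution requirements delays no job. They proposed this as a foundation for schedulability tests. Such a test can only accept systems that some FJP scheduler can schedule. We measure this limitation by the \emph{speedup factor}, that is, by how much faster the processors must be for every feasible system to become schedulable.

\paragraph*{Related work.} Predictability on identical processors is due to Ha and Liu~\cite{Ha}. Exact tests for periodic tasks on unrelated processors, based on predictability, appear in~\cite{CGtests}. Phillips et al.~\cite{PSTW} showed that EDF has speedup factor $2-1/m$ on identical processors, and Funk et al.~\cite{FGB} extended their analysis to uniform processors. Gupta et al.~\cite{GIKMP} showed that several standard on-line priority algorithms are not constant-competitive for weighted flow time on uniform processors at any constant speed. Their bounds concern particular algorithms and another objective. For soft deadlines, Tang et al.~\cite{TVA} proposed a variant of EDF for unrelated processors. For hard deadlines, \emph{partitioned} scheduling on unrelated processors loses only a constant factor in speed~\cite{DK}; see~\cite{RAB} for platforms with two processor types. Bounds on scheduling anomalies go back to Graham~\cite{Graham}, and the absence of anomalies is also studied under the name of sustainability~\cite{BB}. We know of no earlier lower bound for unrelated processors that grows with $m$ and applies to every assignment of priorities to jobs.

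\paragraph*{This research.} Scale the rates of each kind of job so that they sum to $1$ over the processors. Take the largest scaled rate on each processor, and let $h$ be the sum of these $m$ numbers. Under the assumptions above, we prove the following.
\begin{enumerate}
\item On \emph{every} platform, FJP scheduling needs speedup at least $h$ (Theorem~\ref{th:lower}). This holds for all priorities and all placements, and already for implicit-deadline periodic tasks with offsets that partitioned EDF schedules at speed $1$.
\item The supremum of the speedup factor over $m$-processor platforms is exactly $m$ (Corollary~\ref{cor:m}). Moreover, releasing some jobs of a schedulable set \emph{earlier} can raise the required speed by a factor arbitrarily close to $m$, even if the priorities are then chosen anew (Corollary~\ref{cor:release}).
\item On every platform, the bound $h$ is tight up to an additive term $4\sqrt h+4$. EDF priorities, with a placement computed off-line, give a predictable scheduler for which speed $(\sqrt h+2)^2$ suffices (Theorem~\ref{th:upper}).
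\item The work-conserving placement admits no bound in terms of $h$ alone. It needs speedup at least $(m-1)/\ln m$ on a platform with two processor types and $h<2$ (Theorem~\ref{th:two}).
\end{enumerate}

\paragraph*{Organization.} Section~\ref{sec:model} gives the model. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and the upper bound in terms of $h$. Section~\ref{sec:two} treats the work-conserving placement on two processor types, and Section~\ref{sec:concl} concludes.

\section{Model and definitions}\label{sec:model}

A \emph{platform} $\pi$ consists of processors $\pi_1,\ldots,\pi_m$ with $m\ge2$, a finite set of job \emph{kinds}, and a rate $s_{\kappa,j}>0$ for each kind $\kappa$ and processor $\pi_j$. A job $J_i=(r_i,e_i,d_i)$ has a release time $r_i\ge0$, an execution requirement $e_i>0$, a deadline $d_i$, and a kind. At \emph{speed} $v$, a job of kind $\kappa$ receives $v\,s_{\kappa,j}$ units of work per time unit on $\pi_j$. We write $S_i$ for the first instant at which $J_i$ executes and $F_i$ for its completion time. The job is \emph{active} during $[r_i,F_i)$, its \emph{span} is $[S_i,F_i)$, and its \emph{response time} is $F_i-r_i$.

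A \emph{table} assigns, at each instant, some jobs to some processors in a one-to-one manner. It is piecewise constant on intervals of the form $[a,b)$, with finitely many changes in bounded time. A \emph{schedule} is a table that assigns only active jobs. A job set is \emph{feasible} if some schedule meets all its deadlines at speed $1$. The total length of a set $A$ of instants is written $|A|$.

An implicit-deadline \emph{periodic task} with offset $O$ and period $T$ releases a job at each instant $O+nT$, $n=0,1,\ldots$, with deadline $O+(n+1)T$. These jobs share a kind and a requirement, and are otherwise independent. The utilization of the task on a processor is the execution time of one job on that processor divided by $T$. On one processor, EDF meets all deadlines of such tasks if their total utilization is at most $1$~\cite{LL}. \emph{Partitioned EDF} binds each task to one processor and runs EDF on each processor separately.

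\begin{definition}[FJP schedule]\label{def:fjp}
A schedule is an \emph{FJP schedule} if there is a total priority order on the jobs such that, at each instant, the executing jobs are the $m$ highest-priority active jobs, or all active jobs if there are fewer than $m$. Their placement is arbitrary and may vary over time.

It is \emph{work-conserving}~\cite{CG} if, at each instant, these jobs choose their processors in decreasing order of priority, each taking its fastest remaining processor. Each job breaks ties by a fixed order on the processors.
\end{definition}

\begin{definition}[Predictable scheduler]
Consider a job set whose actual requirements may be smaller than the specified values $e_i$. A scheduler is \emph{predictable} if decreasing actual requirements never increases a start time or a completion time.
\end{definition}

\begin{definition}[Speedup factors]
The factor $\Phi(\pi)$ is the infimum of the speeds $v\ge1$ at which every finite feasible job set on $\pi$ has an FJP schedule meeting all deadlines. The factor $\Pwc(\pi)$ is defined in the same way with work-conserving FJP schedules.
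\end{definition}

Clearly $\Phi(\pi)\le\Pwc(\pi)$. In both definitions the priorities may depend on the whole job set. A lower bound therefore applies to every FJP scheduler of the class and to every sufficient test for it.

\begin{definition}[Heterogeneity]
The \emph{heterogeneity} of $\pi$ is
\[
h=h(\pi)\equals\sum_{j=1}^m c_j,\qquad\text{where}\qquad c_j\equals\max_\kappa\frac{s_{\kappa,j}}{s_{\kappa,1}+\cdots+s_{\kappa,m}}.
\]
\end{definition}

In information theory this expression is known as the Shtarkov sum~\cite{Shtarkov}. We have $1\le h<m$. Also, $h=1$ exactly when the rate vectors of all kinds are proportional, that is, when the platform is uniform up to the units of work.

Dividing the rates of a kind and the requirements of its jobs by the same constant changes no schedule. In Sections~\ref{sec:lower} and~\ref{sec:upper} we therefore \emph{normalize} the rates so that $\sum_j s_{\kappa,j}=1$ for every $\kappa$. Two facts follow.
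\begin{description}
\item[(F1)] At speed $v$, the jobs of any one kind together receive at most $v$ units of work per time unit.
\item[(F2)] At speed $1$, all jobs together receive at most $h$ units of work per time unit.
\end{description}

\section{Lower bound}\label{sec:lower}

The construction has two parts. A stream of short jobs keeps more than $m$ jobs active at all times. By the following lemma, an FJP schedule then cannot leave $m$ started jobs unfinished for long. We add $m$ long tasks that force it to do so.

\begin{lem}\label{lem:started}
Consider an FJP schedule, an instant $t$ and a number $K>0$. Let $Z$ be a set of jobs with response times at most $K$, of which at least $m+1$ are active at every instant of $[0,t]$. Then at most $m-1$ jobs $J_i$ of the schedule satisfy both $S_i\le t$ and $F_i\ge t+K$.
\end{lem}
\begin{proof}
For $x\in[0,t]$, let $z(x)$ be the lowest-priority job of $Z$ that is active at $x$. At least $m$ active jobs have higher priority, so $z(x)$ does not execute at $x$.

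The priority of $z(x)$ never increases on $[0,t]$. Indeed, $z$ changes finitely often. If it changes at $x$, then its previous value did not execute just before $x$, and so is still active at $x$.

A job with $S_i\le t$ executes at $S_i$ while the active job $z(S_i)$ does not. It therefore has higher priority than $z(S_i)$, and hence than $z(t)$. The job $z(t)$ completes by $t+K$, so it executes at some instant $t'\in[t,t+K)$. At $t'$, at most $m-1$ active jobs have higher priority than $z(t)$. Every job with $S_i\le t$ and $F_i\ge t+K$ is one of them.
\end{proof}

\begin{theorem}\label{th:lower}
For every platform $\pi$ we have $\Phi(\pi)\ge h(\pi)$. More precisely, let $1\le v<h(\pi)$ and let $K\ge1$ be an integer. There is an implicit-deadline periodic task system on $\pi$, with offsets and harmonic periods, such that
\begin{enumerate}
\item partitioned EDF meets all its deadlines at speed $1$;
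\item in every FJP schedule at speed $v$, some job has a response time greater than $K$ times its period.
\end{enumerate}
The second property already holds for the jobs released in a bounded initial interval.
\end{theorem}
\begin{proof}
For each $j$, let $\kappa_j$ be a kind with $s_{\kappa_j,j}=c_j$. Fix $u$ with $v/h<u<1$, and integers $N$ and $Q$ with
\[
N\Bigl(1-\frac{v}{uh}\Bigr)\ge m+1,\qquad Q\ge\frac{(K+1)\,m\,v}{(1-u)\,c_1}.
\]
The system has the following tasks.
\begin{description}
\item[Short tasks.] For $j=1,\ldots,m$, there are $N$ tasks of kind $\kappa_j$ with period $1$, requirement $uc_j/N$ and offset $(c_1+\cdots+c_{j-1})/h$. The $N$ jobs that they release together form a \emph{$j$-batch}.
\item[Long tasks.] For $\ell=1,\ldots,m$, the task $\tau_\ell$ has kind $\kappa_1$, period $Q^\ell$, requirement $(1-u)c_1Q^\ell/m$ and offset $0$.
\end{description}
Bind the $j$-th group of short tasks to $\pi_j$, where its utilization is $u$. Bind the long tasks to $\pi_1$, where their total utilization is $1-u$. This proves the first property.

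Let $H\equals KQ^m$. Consider an FJP schedule at speed $v$, either of all jobs or only of those released before $H$. Suppose that every response time is at most $K$ times the period.

We first show that at least $m+1$ short jobs are active at every $x\in[0,H)$. Consider the last batch released at or before $x$, and say that it is a $j$-batch. In the periodic system, the next batch follows it after $c_j/h$ time units. By (F1), the $j$-batch has thus received at most $vc_j/h$ units of work by time $x$. Each of its jobs needs $uc_j/N$ units, so at most $Nv/(uh)$ of them are complete. By the choice of $N$, at least $m+1$ are active.

We now find $m$ long jobs with nested spans. Normalized rates are at most $1$, so the span of a job of $\tau_\ell$ has length at least
\[
\frac{(1-u)c_1Q^\ell}{mv}\ge(K+1)Q^{\ell-1}.
\]
This span therefore contains an interval $[r,r+KQ^{\ell-1})$ in which $r$ is a multiple of $Q^{\ell-1}$. If $\ell\ge2$, then $\tau_{\ell-1}$ releases a job at $r$, and the span of that job lies in this interval. Start from the first job of $\tau_m$, whose span lies in $[0,H)$, and apply this step for $\ell=m,\ldots,2$. We obtain $m$ jobs with nested spans, the innermost of which has length at least $K+1$.

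Let $t<H$ be the left endpoint of the innermost span. All $m$ jobs start by $t$ and complete after $t+K$. This contradicts Lemma~\ref{lem:started}, applied with $Z$ the set of short jobs. The second property follows, and the case $K=1$ gives $\Phi(\pi)\ge h$.
\end{proof}

The next lemma is the classical uniprocessor argument for EDF. Its proof counts only the work of the highest-priority active job, so it also applies to a scheduler that executes that job alone.

\begin{lem}\label{lem:edf}
On every platform, work-conserving EDF at speed $m$ meets all deadlines of every finite feasible job set.
\end{lem}
\begin{proof}
Measure the work of each job by the time that it takes on its fastest processor at speed $1$. Suppose that $J_i$ misses its deadline. Delete the jobs of lower priority, which does not affect the others. Let $[t_0,d_i)$ be the longest interval ending at $d_i$ throughout which some job is active. The jobs active in it are released at or after $t_0$ and have deadlines at most $d_i$. By feasibility, their total work is at most $m(d_i-t_0)$. At each instant of the interval, the highest-priority active job is on its fastest processor and receives work at rate $m$. Hence all these jobs complete by $d_i$, a contradiction.
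\end{proof}

For $\rho>1$, let $\pi^\rho$ be the platform with $m$ kinds in which kind $j$ runs $\rho$ times faster on $\pi_j$ than on each other processor.

\begin{corollary}\label{cor:m}
We have $\Phi(\pi^\rho)\ge m\rho/(m+\rho-1)$. Over all $m$-processor platforms,
\[
\sup_\pi\Phi(\pi)=\sup_\pi\Pwc(\pi)=m.
\]
\end{corollary}
\begin{proof}
On $\pi^\rho$ we have $c_j=\rho/(m+\rho-1)$ for every $j$. Apply Theorem~\ref{th:lower} and let $\rho$ tend to infinity. Lemma~\ref{lem:edf} gives the upper bound.
\end{proof}

A linear lower bound does not need extreme rates, since $\rho=m$ already gives more than $m/2$. The construction also shows how badly predictability fails if release times are decreased instead of requirements.

\begin{corollary}\label{cor:release}
For every $v$ with $1\le v<m$, there are an $m$-processor platform and a finite job set with the following properties. A work-conserving FJP schedule meets all deadlines at speed $1$. After some release times are decreased, with all other parameters unchanged, no FJP schedule meets all deadlines at speed $v$. No such example exists for $v=m$.
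\end{corollary}
\begin{proof}
Choose $\rho$ with $h(\pi^\rho)>v$. Let $J$ be the set of jobs released before $H$ in the proof of Theorem~\ref{th:lower}, with $K=1$ and $\kappa_j=j$. No FJP schedule of $J$ at speed $v$ meets all deadlines. Form $J'$ by postponing the release of the $n$-th job of each batch by $(n-1)u/N$, keeping its deadline. It suffices to schedule $J'$ at speed $1$.

Rank the short jobs above the long jobs, and rank the long jobs by EDF. A short job of kind $j$ needs $u/N$ time units on $\pi_j$, its unique fastest processor. By induction over the releases, at most one short job of each kind is active at a time, and it runs on that processor from its release to its completion. So the short jobs meet their deadlines, and they leave $\pi_1$ free during $[n+u,n+1)$ for every integer $n\ge0$.

Suppose that a long job misses its deadline $d$, and delete the jobs of lower priority. Let $[t_0,d)$ be the longest interval ending at $d$ throughout which some long job is active. Both endpoints are integers. The long jobs active in this interval are released at or after $t_0$ and are due by $d$, so they require at most $(1-u)c_1(d-t_0)$ units of work. Processor $\pi_1$ alone gives them that much, a contradiction.

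Finally, decreasing release times preserves feasibility, so the last statement follows from Lemma~\ref{lem:edf}.
\end{proof}

\section{Upper bound}\label{sec:upper}

We now show that $h$ is asymptotically the right value on every platform. Put
\[
\delta\equals\frac{2}{\sqrt h+2},\qquad
\alpha\equals\frac{h}{1-\delta},\qquad
\beta\equals\frac4\delta,\qquad\text{so that}\qquad
\alpha+\beta=(\sqrt h+2)^2.
\]
The scheduler combines two kinds of service. The first uses speed $\alpha$ and rotates the selected jobs over all processors, which gives each of them the average rate $\alpha/m$. The second uses speed $\beta$ and reproduces an initial part of each job's execution in a feasible schedule. The next lemma moves that execution to instants at which the job is allowed to run.

\begin{lem}\label{lem:restrict}
Suppose that a table for finitely many jobs assigns each $J_i$ only within a bounded interval $W_i$, and assigns it to $\pi_j$ for $x_{i,j}$ time units. Let $A_i\subseteq W_i$ be a finite union of half-open intervals with $|A_i|\ge\delta|W_i|$. Then there is a table that assigns each $J_i$ only within $A_i$, and assigns it to $\pi_j$ for $x_{i,j}/\beta$ time units.
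\end{lem}
\begin{proof}
Treat the jobs in nondecreasing order of $|W_i|$. For $J_i$, and for $j=1,\ldots,m$ in turn, reserve $\pi_j$ for $J_i$ during the first $x_{i,j}/\beta$ time units of $A_i$ in which neither $\pi_j$ nor $J_i$ has a reservation yet. We check that enough such time exists.

The interval $W_i$, and the intervals of the earlier jobs that meet it, lie in one interval of length $3|W_i|$. In the given table, these earlier jobs therefore use $\pi_j$ for at most $3|W_i|-x_{i,j}$ time units. Also $x_{i,1}+\cdots+x_{i,m}\le|W_i|$. So the available time is at least
\[
\delta|W_i|-\frac{3|W_i|-x_{i,j}}{\beta}-\frac{|W_i|}{\beta}=\frac{x_{i,j}}{\beta}.\qedhere
\]
\end{proof}

Fix a finite feasible job set, numbered so that $d_1\le d_2\le\cdots\le d_n$, and use the EDF priorities $J_1>J_2>\cdots>J_n$. Fix a schedule $\sigma^*$ that meets all deadlines at speed $1$. Let $w_i(t)$ be the work of $J_i$ that remains at time $t$ in $\sigma^*$. This function is continuous, equals $e_i$ for $t\le r_i$, and vanishes for $t\ge d_i$.

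We choose for each job a planned completion time $f_i$, and an instant $a_i$ up to which its execution in $\sigma^*$ will be reproduced. The proof adapts the interval-extension argument used for global EDF on identical processors; see, e.g.,~\cite{Baker}.

\begin{lem}\label{lem:plan}
There are instants $r_i\le a_i\le f_i\le d_i$, for $i=1,\ldots,n$, such that the sets
\[
B_i\equals\{t\mid t\in[r_k,f_k)\text{ for at least $m$ indices }k<i\}
\]
satisfy
\begin{align}
\bigl|[r_i,a_i)\setminus B_i\bigr|&\ge\delta\,(a_i-r_i),\label{eq:a}\\
\frac{\alpha}{m}\,\bigl|[a_i,f_i)\setminus B_i\bigr|&\ge w_i(a_i).\label{eq:b}
\end{align}
\end{lem}
\begin{proof}
We proceed in increasing order of $i$. The set $B_i$ is bounded and is determined by the earlier choices, and $B_k\subseteq B_i$ for $k<i$. Call $(a,f)$ a \emph{candidate for $i$} if $r_i\le a\le f$ and if (\ref{eq:a}) and (\ref{eq:b}) hold with $(a,f)$ in place of $(a_i,f_i)$. The pair $(r_i,f)$ is a candidate for large $f$, and the candidates form a closed set. We can therefore take for $(a_i,f_i)$ a candidate whose second coordinate is minimum. It remains to prove that $f_i\le d_i$.

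Let $g(t)\equals|[0,t)\setminus B_i|-\delta t$. If $g(d_i)\ge g(r_i)$, then $(d_i,d_i)$ is a candidate and we are done. Suppose instead that $g(d_i)<g(r_i)$, and let $t_0$ maximize $g$ on $[0,d_i]$. Then $g(d_i)<g(t_0)$, which means that
\begin{equation}\label{eq:busy}
\bigl|[t_0,d_i)\cap B_i\bigr|>(1-\delta)(d_i-t_0).
\end{equation}

For $k<i$, put $b_k\equals\max\{r_k,t_0\}$. Then $|[r_k,b_k)\setminus B_k|\ge\delta(b_k-r_k)$. This is trivial if $b_k=r_k$, and otherwise it follows from $g(t_0)\ge g(r_k)$ and $B_k\subseteq B_i$. We deduce that
\begin{equation}\label{eq:min}
\frac{\alpha}{m}\,\bigl|[b_k,f_k)\setminus B_k\bigr|\le w_k(b_k)=w_k(t_0),
\end{equation}
where the interval is empty if $f_k\le b_k$. Indeed, if (\ref{eq:min}) failed, then $(b_k,f)$ would be a candidate for $k$ for some $f$ slightly smaller than $f_k$.

Let $t\in[t_0,d_i)\cap B_i$. The $m$ smallest indices $k$ with $t\in[r_k,f_k)$ are less than $i$, and each of them satisfies $t\in[b_k,f_k)\setminus B_k$. Summing (\ref{eq:min}) over $k<i$ and using (\ref{eq:busy}), we obtain
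\[
\sum_{k<i}w_k(t_0)\ \ge\ \alpha\,\bigl|[t_0,d_i)\cap B_i\bigr|\ >\ \alpha(1-\delta)(d_i-t_0)\ =\ h\,(d_i-t_0).
\]
But $\sigma^*$ performs all the work on the left during $[t_0,d_i)$, because $d_k\le d_i$ for $k<i$. This contradicts (F2).
\end{proof}

\begin{theorem}\label{th:upper}
For every platform $\pi$ and every finite feasible job set, there is a predictable FJP scheduler that meets all deadlines at speed $(\sqrt h+2)^2$. It uses EDF priorities and a table computed off-line from the job set. Consequently,
\[
h(\pi)\le\Phi(\pi)\le\bigl(\sqrt{h(\pi)}+2\bigr)^2.
\]
\end{theorem}
\begin{proof}
Take $a_i$, $f_i$ and $B_i$ from Lemma~\ref{lem:plan}. Say that $J_i$ is \emph{admitted} at $t$ if $t\in[r_i,f_i)\setminus B_i$. At most $m$ jobs are admitted at any instant, and the set of admitted jobs changes only at the instants $r_k$ and $f_k$.

\emph{The table.} Cut time at these instants, divide each bounded piece into $m$ equal parts, and shift the admitted jobs cyclically over the processors from one part to the next. Call this table $T_1$. The rates of each kind sum to $1$, so at speed $\alpha$ the table offers $J_i$ the work $\frac\alpha m|[r_i,f_i)\setminus B_i|$. By (\ref{eq:b}), this is at least $w_i(a_i)$.

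Next, keep from $\sigma^*$ only the execution of each $J_i$ within $W_i=[r_i,a_i)$. By (\ref{eq:a}), Lemma~\ref{lem:restrict} applies with $A_i=W_i\setminus B_i$. It gives a table $T_2$ that assigns only admitted jobs and that, at speed $\beta$, offers $J_i$ the work $e_i-w_i(a_i)$.

Finally, cut time into pieces on which $T_1$, $T_2$ and the set of admitted jobs are all constant. On each bounded piece, use the assignment of $T_1$ for a fraction $\alpha/(\alpha+\beta)$ of the time and that of $T_2$ for the rest. The resulting table $T$ assigns only admitted jobs. At speed $\alpha+\beta$ it offers each $J_i$ the sum of the two amounts above, which is at least $e_i$.

\emph{The scheduler.} At each instant, the scheduler takes two steps.
\begin{enumerate}
\item Every active job that $T$ assigns to a processor takes that processor.
\item The other active jobs, in decreasing order of priority, take their fastest remaining processors as long as any remain. Ties are broken as in Definition~\ref{def:fjp}.
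\end{enumerate}
Let the actual requirements be at most the specified ones. While a job is active, it receives all the work that $T$ offers it. Hence $F_i\le f_i\le d_i$ for every $i$. In particular, every job $J_k$ that is active at $t$ satisfies $t\in[r_k,f_k)$, so fewer than $m$ active jobs have higher priority than a given admitted job. The jobs of the first step are thus among the $m$ highest-priority active jobs, and the second step selects exactly the rest of those. The result is an FJP schedule.

\emph{Predictability.} We follow the availability argument of~\cite{CG}. Fix an instant and two possible sets $X'\subseteq X$ of active jobs. Let $P'$ and $P$ be the corresponding sets of remaining processors. After the first step, $P'\supseteq P$. This inclusion persists as the other jobs of $X$ are examined in priority order. A job of $X\setminus X'$ can only shrink $P$. A job of $X'$ takes its preferred processor in $P'$, if $P'$ is not empty; if that processor lies in $P$, then it is also the job's preferred processor in $P$. It follows that every job of $X'$ runs at least as fast under $X'$ as under $X$.

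Now compare two runs in which the requirements of the first are at most those of the second. Cut time at all changes of $T$ and at all releases and completions in either run. By induction over the pieces, no job ever has more remaining work in the first run than in the second. So no job completes later in the first run. When a job starts in the second run, it is either complete or executing in the first. So no job starts later either.

The lower bound on $\Phi(\pi)$ is Theorem~\ref{th:lower}.
\end{proof}

\section{Work-conserving schedulers on two processor types}\label{sec:two}

The freedom of placement in Theorem~\ref{th:upper} is needed. Under the work-conserving rule, jobs that gain almost nothing from a processor can keep it from jobs that depend on it, whatever the priorities are.

\begin{theorem}\label{th:two}
For every $m\ge2$ there is a platform $\pi$ with two job kinds, on which $\pi_2,\ldots,\pi_m$ are identical, such that
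\[
h(\pi)<2,\qquad\Phi(\pi)<12,\qquad\Pwc(\pi)\ge\frac{m-1}{\ln m}.
\]
The last bound holds already for implicit-deadline periodic tasks with zero offsets and harmonic periods.
\end{theorem}
\begin{proof}
Let $v_0\equals(m-1)/\ln m$. Then $1\le v_0<m$ and $v_0(1-1/v_0)^{m-1}\le v_0/m<1$. For all sufficiently small $\varepsilon\in(0,1)$ and a sufficiently large integer $q\ge2$, we therefore have
\[
\theta\equals v_0\Bigl((1-\gamma)^{m-1}+(m-1)\bigl(\tfrac4q+\varepsilon\bigr)\Bigr)<1,
\qquad\text{where}\quad\gamma\equals\frac{1}{v_0(1+\varepsilon)}.
\]
We use unnormalized rates. Kind $\mathsf X$ has rate $1+\varepsilon$ on $\pi_1$ and rate $1$ elsewhere. Kind $\mathsf Y$ has rate $1$ on $\pi_1$ and rate $\varepsilon$ elsewhere. Then $c_1<1$, and $c_j<1/(m-1)$ for $j\ge2$. So $h<2$, and Theorem~\ref{th:upper} gives $\Phi(\pi)<(\sqrt2+2)^2<12$.

Let $M\equals q+q^2+\cdots+q^{m-1}$, and choose an integer $N$ with $(m-1)M/N<1-\theta$. For $\ell=1,\ldots,m-1$, the task $\tau_\ell$ has kind $\mathsf X$, and its period and requirement both equal $q^{-\ell}$. There are also $N$ tasks of kind $\mathsf Y$ with period $1$ and requirement $1/N$. All offsets are $0$. The system is feasible: bind $\tau_\ell$ to $\pi_{\ell+1}$ and the tasks of kind $\mathsf Y$ to $\pi_1$.

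Consider the jobs released in $[0,1)$, of which $M$ have kind $\mathsf X$. Suppose that a work-conserving FJP schedule meets their deadlines at a speed $v\le v_0$.

We first show that the spans of the $\mathsf X$-jobs cover most of $[0,1)$. The span of such a job lies in its window $[r_i,d_i)$ and fills at least a fraction $\gamma$ of it. Let $U_\ell$ be the part of $[0,1)$ outside the spans of the jobs of $\tau_1,\ldots,\tau_\ell$, with $U_0=[0,1)$. It consists of at most $1+q+\cdots+q^\ell\le2q^\ell$ intervals. Each of these intervals is tiled by complete windows of $\tau_{\ell+1}$, except for a length of at most $2q^{-\ell-1}$. Hence $|U_{\ell+1}|\le(1-\gamma)|U_\ell|+4/q$, and so
\[
|U_{m-1}|\le(1-\gamma)^{m-1}+\frac{4(m-1)}{q}.
\]

Next, consider the span of an $\mathsf X$-job $J_i$. Since $\pi_1$ is its unique fastest processor, any $\mathsf Y$-job that uses $\pi_1$ during this span has higher priority than $J_i$. Such a job was released at $0$, so it is also active at $S_i$. As $J_i$ executes at $S_i$, there are at most $m-1$ such jobs. Thus $\pi_1$ gives the $\mathsf Y$-jobs at most $(m-1)/N$ units of work during the span.

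We now add up the work that the $\mathsf Y$-jobs receive before time $1$: on $\pi_1$ outside the spans, on $\pi_1$ inside the spans, and on the other processors. The total is at most
\[
v\,|U_{m-1}|+\frac{(m-1)M}{N}+v(m-1)\varepsilon\ \le\ \theta+\frac{(m-1)M}{N}\ <\ 1.
\]
These jobs require one unit of work, a contradiction.
\end{proof}

\begin{corollary}\label{cor:rate}
For every $m\ge2$, an arbitrarily small relative increase of one rate $s_{\kappa,j}$ can turn a task system that work-conserving RM schedules at speed $1$ into one that no work-conserving FJP scheduler schedules at speed $(m-1)/\ln m$.
\end{corollary}
\begin{proof}
In the system above, let kind $\mathsf X$ have rate $1-\varepsilon$ on $\pi_1$. Under RM at speed $1$, the $\mathsf X$-jobs then occupy $\pi_2,\ldots,\pi_m$ and meet their deadlines. The $\mathsf Y$-jobs have $\pi_1$ to themselves and meet theirs too. Raising the rate to $1+\varepsilon$ gives the system of Theorem~\ref{th:two}, and $\varepsilon$ can be arbitrarily small.
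\end{proof}

\section{Conclusion}\label{sec:concl}

On unrelated platforms with positive rates, the schedulers shown to be predictable in~\cite{CG} have worst-case speedup factor exactly $m$. Better priority assignments, better placements and exact tests cannot lower this value. On a given platform, with off-line priorities and placement, the factor is $h+O(\sqrt h)$. To go below $h$, a scheduler must leave Definition~\ref{def:fjp}. It can change priorities during the life of a job, or it can let a job wait although that job is among the $m$ highest-priority active ones, as partitioned scheduling does.

Three questions remain open. We do not know whether $\Phi(\pi)\le h+O(1)$, nor whether a placement computed on-line can achieve $O(h)$. For work-conserving schedulers on two processor types, the worst-case factor lies between $(m-1)/\ln m$ and $m$, and we have not determined its order.

\end{document}
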